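\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\PCal}{\mathcal{P}}
\newcommand{\WCal}{\mathcal{W}}
\newcommand{\FCal}{\mathcal{F}}
\newcommand{\GCal}{\mathcal{G}}
\newcommand{\ECal}{\mathcal{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\hm}{\widehat{m}}
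\newcommand{\ha}{\widehat{a}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Leb}{\mathrm{Leb}}

\begin{document}

\begin{center}
{\bf\LARGE Dimension-Free Convergence Rates for Monotone\\[.08in] Mean Field Games with Wasserstein-Lipschitz Costs}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Mean field games are the standard approximation to stochastic differential games with a large number $N$ of players. When the costs are monotone but only Lipschitz in the Wasserstein distance, the available error bounds are no better than $N^{-1/d}$ in state dimension $d$. We determine the sharp rates for such games on the torus, with bounded actions and without common noise. In every closed-loop Nash equilibrium, the trajectory and the action of each player are within $O(N^{-1/2})$ of their mean field limits, in every dimension. Conversely, the mean field strategy is an $O(1/N)$-Nash equilibrium. The equilibrium costs converge at rate $N^{-1/2}$ after subtracting one explicit number, which is common to all players and can be of order $N^{-1/d}$. Examples show that the exponents are optimal and that, without monotonicity, the strategies themselves suffer from the curse of dimensionality. No derivative with respect to the measure is used. The proof rests on an exchangeable-pair argument taken from the analysis of proximal point methods with random reshuffling.
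\end{abstract}

\section{Introduction}
Models of traffic, markets and multi-agent learning involve many agents, each of which steers its own state and pays a cost that depends on the distribution of the others. The equilibria of such a game are described by $N$ coupled equations in $Nd$ variables. Mean field games (MFGs) replace this system by a single control problem and a fixed-point condition~\citep{LL07,HMC06}. Showing that the $N$-player equilibria approach the mean field equilibrium, and at what rate, is known as the \emph{convergence problem}. It is hardest for closed-loop equilibria, in which players observe and react to one another.

For costs that are monotone in the sense of Lasry and Lions and smooth in the measure, the problem was solved by~\citet{CDLL19} using classical solutions of the master equation. Smoothness fails in simple models, for instance when congestion is charged only above a threshold. The usual weaker hypothesis is Lipschitz continuity in the Wasserstein distance. Under this hypothesis~\citet{MZ24} proved convergence at a rate governed by the Wasserstein distance between a distribution and $N$ samples from it. That distance is of order $N^{-1/d}$ for $d\geq3$~\citep{FG15}, so the guarantee requires a population that is exponentially large in $d$. To our knowledge, it has remained open whether the equilibria really converge this slowly.

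We show that they do not. The idea comes from min-max optimization. In their work on Wasserstein distributionally robust learning, \citet{YLMJ21} analyze a proximal point method with random reshuffling, whose iterate is correlated with the sample at which it is evaluated. They control the resulting bias in two steps. First, an \emph{implicit} step for a monotone operator is stable, even when there is no objective function. Second, a stable map has small bias, as one sees by \emph{exchanging a single sample}. The empirical distribution is never compared with its mean, and the dimension does not enter. A mean field equilibrium is also the implicit solution of a monotone problem, and the players form a sample. The same two steps give a bound of order $1/N$ on a certain pairing. Monotonicity then turns this bound into an estimate of order $N^{-1/2}$ on the incentives of each player.

\paragraph{Contributions.} We consider games on the torus with monotone, Wasserstein-Lipschitz costs. Throughout, ``dimension-free'' refers to the exponent of $N$; constants may depend on $d$.
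\begin{enumerate}
\item We prove that a monotone Lipschitz cost, evaluated at an empirical measure, has error $O(N^{-1/2})$ up to a term that does not depend on the state (Proposition~\ref{Prop:sampling}). We deduce the same rate for the equilibrium feedback (Proposition~\ref{Prop:master}).
\item We prove that the trajectories and actions in \emph{every} closed-loop Nash equilibrium converge at rate $N^{-1/2}$, and we identify the only part of the equilibrium cost that can converge more slowly (Theorem~\ref{Theorem:main}). We also prove that the mean field strategy is an $O(1/N)$-Nash equilibrium (Theorem~\ref{Theorem:approx}).
\item We show that both rates are optimal. Without monotonicity they can degrade to $N^{-1/d}$ and $N^{-2/d}$, even when the mean field equilibrium is unique (Proposition~\ref{Prop:examples}).
\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} defines the games. Section~\ref{subsec:sampling} gives the sampling inequality, and Sections~\ref{subsec:nash} and~\ref{subsec:approx} give the two main theorems. Section~\ref{sec:examples} contains the lower bounds and Section~\ref{sec:conclu} concludes. All proofs are in the appendix.

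\paragraph{Notation.} Let $\TT^d=\br^d/\mathbb{Z}^d$, with distance $|x-x'|$ and diameter $D$. Functions on $\TT^d$ are identified with periodic functions, and processes are lifted to $\br^d$. We write $\PCal$ for the probability measures on $\TT^d$, $\Leb$ for the uniform measure, and $\langle\varphi,m\rangle=\int\varphi\,dm$. For $\Phi:\TT^d\times\PCal\to\br$ we abbreviate $\Phi(m)=\Phi(\cdot,m)$ and set $\overline{\Phi}(m)=\langle\Phi(m),\Leb\rangle$. For $\x=(x^1,\ldots,x^n)$, the empirical measure is $\hm(\x)=\frac1n\sum_k\delta_{x^k}$, and $\x^{-i}$ is $\x$ without its $i$-th entry. The symbol $\nabla$ denotes the gradient in the state variable, $\|Z\|_2=(\EE|Z|^2)^{1/2}$, and $\KL$ is relative entropy. The letter $C$ and the notation $O(\cdot)$ hide constants that depend only on $d$, $T$ and the parameters $L,\lambda$ of Assumption~\ref{Assumption:main}.

\section{Related Work}\label{sec:related}
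We refer to~\citet{CD18} for the general theory of MFGs. This includes the classical fact that mean field strategies are approximate Nash equilibria, with an error bounded by the Wasserstein sampling error. Two lines of work are closest to ours.

\paragraph{The convergence problem.} \citet{CDLL19} compare the $N$-player value functions with a smooth solution of the master equation. Under such smoothness, \citet{DLR19} obtain a central limit theorem, so the scale $N^{-1/2}$ is known for smooth data. Dimension-free bounds for uncontrolled particle systems are also commonly derived from derivatives in the measure~\citep{CST22}. The closest result to ours is that of~\citet{MZ24}, who treat monotone Lipschitz data and obtain dimension-dependent rates. They work on $\br^d$ and allow common noise, which we do not. \citet{Lac20} proves convergence of closed-loop equilibria without monotonicity and without rates. Probabilistic methods give rates in terms of the Wasserstein sampling error under various structural conditions~\citep{LT22,JT24,PT21}. For the cooperative problem of mean field control, \citet{DDJ24} study the optimal rate for the value. They obtain $N^{-1/2}$ for sufficiently regular data and a dimension-dependent exponent for data that are Lipschitz and semiconcave in the Wasserstein distance.

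\paragraph{Exchangeable pairs and stability.} Bounding a bias by replacing one sample is the basis of algorithmic stability~\citep{BE02}. \citet{NJN19} combined an exchangeable pair with a Wasserstein coupling to analyze gradient descent without replacement. \citet{YLMJ21} extended this to monotone operators by passing to implicit steps. In work on private optimization, \citet{GGP24} showed that the gradient of a smooth function on the simplex, evaluated at an average of $n$ sampled vertices, has bias $O(n^{-1/2})$. Their proof takes finite differences of the function. Proposition~\ref{Prop:sampling} is a counterpart for operators that have no potential, with finite differences replaced by a perturbation in the style of~\citet{Min62}.

\section{Preliminaries}\label{sec:prelim}
We fix a horizon $T>0$, a compact convex action set $A\subset\br^d$, an action cost $\ell:\TT^d\times A\to\br$, and running and terminal costs $F,G:\TT^d\times\PCal\to\br$.

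\begin{definition}[Wasserstein distance and monotonicity]
For $m,m'\in\PCal$, let $\WCal(m,m')$ be the infimum of $\EE|X-X'|$ over all couplings of $X\sim m$ and $X'\sim m'$. By Kantorovich duality, it equals the supremum of $\langle\varphi,m-m'\rangle$ over $1$-Lipschitz $\varphi$. A function $\Phi:\TT^d\times\PCal\to\br$ is monotone if $\langle\Phi(m)-\Phi(m'),m-m'\rangle\geq0$ for all $m,m'\in\PCal$.
\end{definition}

\paragraph{The $N$-player game.} Let $N\geq2$. Take initial states $\xi^i\sim\mu_i$ and $d$-dimensional Brownian motions $B^i$, $i=1,\ldots,N$, all independent. The laws $\mu_i\in\PCal$ are arbitrary and may be point masses. Set $X^i=\xi^i+B^i$ and let $(\FCal_t)$ be the augmented filtration of $\X=(X^1,\ldots,X^N)$. A \emph{closed-loop strategy} is a progressively measurable process with values in $A$, so it may depend on the past of all players. A profile $\alpha=(\alpha^1,\ldots,\alpha^N)$ defines, by Girsanov's theorem, an equivalent measure $\PP^\alpha$ under which
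\begin{equation*}
dX^i_t=\alpha^i_t\,dt+dW^i_t,\qquad X^i_0=\xi^i,
\end{equation*}
where the $W^i$ are independent Brownian motions, independent of the initial states. Player $i$ pays
\begin{equation*}
J^i(\alpha)=\EE^\alpha\left[\int_0^T\Big(\ell(X^i_t,\alpha^i_t)+F\big(X^i_t,\hm(\X^{-i}_t)\big)\Big)dt+G\big(X^i_T,\hm(\X^{-i}_T)\big)\right].
\end{equation*}
\begin{definition}
A profile $\alpha$ is an $\epsilon$-Nash equilibrium if $J^i(\alpha)\leq J^i(\beta,\alpha^{-i})+\epsilon$ for every $i$ and every closed-loop strategy $\beta$. It is a Nash equilibrium if this holds with $\epsilon=0$.
\end{definition}
Nash equilibria exist under our assumptions~\citep{HLP97}. We do not require them to be unique, symmetric or Markovian.

\paragraph{The mean field game.} Define
\begin{equation*}
h(x,p)=\min_{a\in A}\{\ell(x,a)+a\cdot p\},\qquad \ha(x,p)=\operatorname*{argmin}_{a\in A}\{\ell(x,a)+a\cdot p\}.
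\end{equation*}
\begin{definition}
A mean field equilibrium from $(t,m)\in[0,T)\times\PCal$ consists of a continuous flow $(m_s)_{s\in[t,T]}$ in $\PCal$ and the solution $u$ of
\begin{equation}\label{eq:HJB}
\partial_su+\tfrac12\Delta u+h(x,\nabla u)+F(x,m_s)=0,\qquad u(T,\cdot)=G(m_T),
\end{equation}
such that $m_s$ is the law of $X_s$, where $dX_s=a(s,X_s)ds+dW_s$, $X_t\sim m$ and $a(s,x)=\ha(x,\nabla u(s,x))$. We call $a$ the equilibrium feedback.
\end{definition}
Under our assumptions there is exactly one such equilibrium (Lemma~\ref{Lemma:wellposed}). The \emph{master field} is then defined by $U(t,x,m)=u(t,x)$.

\section{Main Results}
We first state a sampling inequality for monotone functions. We then apply it to the two directions of the convergence problem.

\subsection{Monotone Costs as Dimension-Free Statistics}\label{subsec:sampling}
\begin{assumption}\label{Assumption:main}
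There are $L,\lambda>0$ such that the following hold.
\begin{enumerate}
\item[(i)] The set $A$ lies in the ball of radius $L$ centered at the origin. The function $\ell$ is continuous, $L$-Lipschitz in $x$ and $\lambda$-strongly convex in $a$, and $\ha$ is $L$-Lipschitz in $x$.
\item[(ii)] The functions $F$, $G$ and $\nabla G$ are $L$-Lipschitz for the distance $|x-x'|+\WCal(m,m')$.
\item[(iii)] The functions $F$ and $G$ are monotone.
\end{enumerate}
\end{assumption}
\begin{remark}
Condition (i) holds for $\ell(x,a)=|a|^2/2$. Conditions (ii) and (iii) require neither differentiability in $m$, nor a potential, nor strict monotonicity. They hold, for example, for the threshold congestion cost $\varrho*(\varrho*m-1)_+$ with a smooth even kernel $\varrho$, but no such formula is assumed.
\end{remark}

\begin{proposition}\label{Prop:sampling}
Let $\nu_1,\ldots,\nu_n$ be independent random elements of $\PCal$, let $\nu=\frac1n\sum_k\nu_k$ and let $m=\EE\nu$. Let $\Phi$ be continuous with $\|\Phi(\mu)-\Phi(\mu')\|_\infty\leq\Lambda\,\WCal(\mu,\mu')$ for all $\mu,\mu'\in\PCal$. Then
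\begin{equation}\label{eq:pair}
\big|\EE\langle\Phi(\nu),\nu-m\rangle\big|\leq\frac{D\Lambda}{n}.
\end{equation}
Suppose that $\Phi$ is also monotone. Fix $x,x'\in\TT^d$ and let $\Lambda'\in(0,2\Lambda]$ be a Lipschitz constant of $\phi(\mu)=\Phi(x,\mu)-\Phi(x',\mu)$. Then
\begin{equation}\label{eq:increment}
\EE|\phi(\nu)-\phi(m)|^2\leq\frac{10D^2\Lambda\Lambda'}{n}.
\end{equation}
\end{proposition}
\begin{remark}
One must take a difference between two states in Eq.~\eqref{eq:increment}. The function $\Phi(x,m)=\WCal(m,\Leb)$ is monotone, because it does not depend on $x$, and its sampling error at $\Leb$ is at least of order $n^{-1/d}$.
\end{remark}

\subsection{Exchangeable Pairs Meet the Master Field}\label{subsec:nash}
A player's action depends on the gradient of the master field. Applying Eq.~\eqref{eq:pair} to $U$ and Eq.~\eqref{eq:increment} to $F$ and $G$, we obtain a sampling bound for this gradient. Let
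\begin{equation*}
\omega_n(t)=n^{-1/2}(T-t)^{-1/4},\qquad\text{so that}\qquad\int_0^T\omega_n(t)^2dt=\frac{2\sqrt T}{n}.
\end{equation*}
\begin{proposition}\label{Prop:master}
Under Assumption~\ref{Assumption:main}, let $\nu$ be the empirical measure of $n$ independent random points and let $m=\EE\nu$. Then, for all $t<T$ and $x\in\TT^d$,
\begin{equation*}
\|\nabla U(t,x,\nu)-\nabla U(t,x,m)\|_2\leq C\omega_n(t).
\end{equation*}
\end{proposition}

In the next two theorems, $(u,(m_t))$ is the mean field equilibrium from $(0,\frac1N\sum_i\mu_i)$ and $a$ is its feedback. We write $\ba$ for the profile in which every player $i$ uses $a(t,X^i_t)$. The players are independent under $\PP^{\ba}$.

\begin{theorem}\label{Theorem:main}
Under Assumption~\ref{Assumption:main}, let $\alpha$ be any Nash equilibrium of the $N$-player game. Work under $\PP^\alpha$, and let $\bar X^1,\ldots,\bar X^N$ be the independent processes given by $d\bar X^i_t=a(t,\bar X^i_t)dt+dW^i_t$ and $\bar X^i_0=\xi^i$. Then, for every player $i$,
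\begin{equation}\label{eq:main-path}
\EE\left[\sup_{t\leq T}|X^i_t-\bar X^i_t|^2+\int_0^T|\alpha^i_t-a(t,\bar X^i_t)|^2dt\right]\leq\frac CN,
\end{equation}
and the law of the whole system satisfies $\KL(\PP^\alpha\,\|\,\PP^{\ba})\leq C$. Moreover,
\begin{equation}\label{eq:main-value}
\big|J^i(\alpha)-\langle u(0,\cdot),\mu_i\rangle-\kappa_N\big|\leq\frac{C}{\sqrt N},
\end{equation}
where the following number depends on neither $i$ nor $\alpha$:
\begin{equation*}
\kappa_N=\EE\left[\int_0^T\big(\overline F(\hm(\bar\X_t))-\overline F(m_t)\big)dt+\overline G(\hm(\bar\X_T))-\overline G(m_T)\right].
\end{equation*}
\end{theorem}
Thus $O(\epsilon^{-2})$ players suffice for the mean field model to predict equilibrium behavior to accuracy $\epsilon$. For $d\geq3$, a bound through the Wasserstein sampling error requires order $\epsilon^{-d}$ players.
\begin{remark}
The constant does not depend on the $\mu_i$. Taking point masses gives estimates that are uniform over initial configurations. If the $\mu_i$ are equal and $d\geq3$, then $|\kappa_N|\leq CN^{-1/d}$ by~\citet{FG15}. If $F$ and $G$ have zero spatial mean, then $\kappa_N=0$ and the costs also converge at rate $N^{-1/2}$.
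\end{remark}
\begin{remark}
The last step of the proof is an energy estimate of the kind used by~\citet{CDLL19}. They apply it to the difference between the $N$-player value and $U(t,x^i,\hm(\x^{-i}))$. In our setting that difference can be of order $N^{-1/d}$, and It\^o's formula need not apply to $U$. We compare instead with the value of one player who responds optimally to $N-1$ others using the master field feedback. This function solves a finite-dimensional equation and absorbs the slow term $\kappa_N$, while its gradient in the player's own state is close to $\nabla U$.
\end{remark}

\subsection{Exchangeable Pairs Meet Relative Entropy}\label{subsec:approx}
We now ask how much a player can gain when all others use the mean field feedback. Proposition~\ref{Prop:sampling} shows that the player's incentives are perturbed by $O(N^{-1/2})$. The price of a deviation is at least proportional to its relative entropy, and so the gain is quadratic in the perturbation.
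\begin{theorem}\label{Theorem:approx}
Under Assumption~\ref{Assumption:main}, the profile $\ba$ is a $(C/N)$-Nash equilibrium of the $N$-player game.
\end{theorem}
\begin{remark}
Under $\ba$ each player observes only its own state, whereas the deviating player may observe the entire history of the population.
\end{remark}

\section{Examples}\label{sec:examples}
The following examples show that the rates are optimal and that monotonicity cannot be dropped. Let $A$ be the closed unit ball, $\ell(x,a)=|a|^2/2$, $F=0$, $\mu_i=\Leb$ and $\varphi(x)=\cos(2\pi x_1)$. In each example $u=0$ and $m_t=\Leb$ form a mean field equilibrium, with feedback $a=0$. Set $e(\alpha)=\max_i\EE^\alpha\int_0^T|\alpha^i_t|^2dt$, and let $\epsilon_N$ be the smallest $\epsilon$ for which the zero profile is an $\epsilon$-Nash equilibrium.
\begin{proposition}\label{Prop:examples}
There are $\theta,c>0$, depending only on $d$ and $T$, such that the following hold for all $N\geq2$.
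\begin{enumerate}
\item[(a)] Let $G(x,m)=\theta\varphi(x)\langle\varphi,m\rangle$. Then Assumption~\ref{Assumption:main} holds, every Nash equilibrium satisfies $e(\alpha)\geq c/N$, and $\epsilon_N\geq c/N$.
\item[(b)] Let $G(x,m)=\theta\varphi(x)\WCal(m,\Leb)$. Then conditions (i) and (ii) of Assumption~\ref{Assumption:main} hold and the mean field equilibrium from $(0,\Leb)$ is unique. Yet every Nash equilibrium satisfies $e(\alpha)\geq cN^{-2/d}$, and $\epsilon_N\geq cN^{-2/d}$.
\item[(c)] Let $G(x,m)=\WCal(m,\Leb)$. Then Assumption~\ref{Assumption:main} holds, the zero profile is a Nash equilibrium, and both its cost $J^i(0)$ and $\kappa_N$ are at least $cN^{-1/d}$.
\end{enumerate}
\end{proposition}
Part (a) matches Eq.~\eqref{eq:main-path} and Theorem~\ref{Theorem:approx} in every dimension. Part (b) shows that both fail without monotonicity when $d\geq3$. Part (c) shows that $\kappa_N$ cannot be removed from Eq.~\eqref{eq:main-value}.

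\section{Conclusions}\label{sec:conclu}
For monotone mean field games with Wasserstein-Lipschitz costs, closed-loop equilibrium behavior converges at the optimal rate $N^{-1/2}$, and the mean field strategy is a Nash equilibrium up to the optimal error $O(1/N)$. The curse of dimensionality survives only in an additive cost shared by all players. Our proofs use a compact state space, bounded actions and nondegenerate independent noise. We have not treated common noise or degenerate dynamics, and we have not optimized the dependence of the constants on $d$.

\appendix

\section{Postponed Proofs in Subsection~\ref{subsec:sampling}}
\subsection{Proof of Proposition~\ref{Prop:sampling}}
Replacing a part of mass $\tau$ of a probability measure moves it by at most $\tau D$ in $\WCal$. We use this fact repeatedly.

\paragraph{Exchangeable pair.} Let $\nu_k'$ be a copy of $\nu_k$, independent of everything else, and let $\nu^{(k)}=\nu+(\nu_k'-\nu_k)/n$. Exchanging $\nu_k$ and $\nu_k'$ preserves the joint law and turns $\nu$ into $\nu^{(k)}$. Therefore
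\begin{equation*}
\EE\langle\Phi(\nu),\nu-m\rangle=\frac1n\sum_{k=1}^n\EE\langle\Phi(\nu),\nu_k-\nu_k'\rangle=\frac1{2n}\sum_{k=1}^n\EE\langle\Phi(\nu)-\Phi(\nu^{(k)}),\nu_k-\nu_k'\rangle.
\end{equation*}
Each pairing on the right is at most $2\|\Phi(\nu)-\Phi(\nu^{(k)})\|_\infty\leq2D\Lambda/n$ in absolute value. This proves Eq.~\eqref{eq:pair}.

\paragraph{Bias.} For $\tau\in(0,1]$, let $\mu=(1-\tau)\nu+\tau\delta_x$ and $\mu'=(1-\tau)m+\tau\delta_{x'}$. Monotonicity gives
\begin{equation*}
0\leq(1-\tau)\langle\Phi(\mu)-\Phi(\mu'),\nu-m\rangle+\tau\big(\phi(\mu)-\phi(\mu')\big).
\end{equation*}
Since $\mu'$ is deterministic, $\EE\langle\Phi(\mu'),\nu-m\rangle=0$. The map $\nu\mapsto\Phi((1-\tau)\nu+\tau\delta_x)$ is $\Lambda$-Lipschitz, so Eq.~\eqref{eq:pair} bounds the expectation of the first term by $D\Lambda/n$. In addition, $\phi(\mu)-\phi(\mu')\leq\phi(\nu)-\phi(m)+2\tau D\Lambda'$. Taking expectations and dividing by $\tau$ bounds $\phi(m)-\EE\phi(\nu)$ from above. Interchanging $x$ and $x'$ replaces $\phi$ by $-\phi$. Hence
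\begin{equation*}
|\EE\phi(\nu)-\phi(m)|\leq\frac{D\Lambda}{n\tau}+2\tau D\Lambda'.
\end{equation*}
If $\Lambda\leq n\Lambda'$, the choice $\tau=\sqrt{\Lambda/(n\Lambda')}$ gives the bound $3D\sqrt{\Lambda\Lambda'/n}$. Otherwise the trivial bound $D\Lambda'$ is at most $D\sqrt{\Lambda\Lambda'/n}$.

\paragraph{Variance.} The Efron--Stein inequality~\citep{BLM13} gives
\begin{equation*}
\operatorname{Var}\phi(\nu)\leq\frac12\sum_{k=1}^n\EE|\phi(\nu)-\phi(\nu^{(k)})|^2\leq\frac{(D\Lambda')^2}{2n}\leq\frac{D^2\Lambda\Lambda'}{n}.
\end{equation*}
Adding the squared bias proves Eq.~\eqref{eq:increment}. \qed

\subsection{A Consequence for the Costs}
For a random function $f$ on $\TT^d$ and $\gamma\in\{0,\frac12\}$, define
\begin{equation*}
[f]_\gamma=\sup_{x\neq x'}\frac{\|f(x)-f(x')\|_2}{|x-x'|^\gamma}.
\end{equation*}
The supremum is outside the expectation, and $[f]_0\leq\sqrt D\,[f]_{1/2}$.
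\begin{lemma}\label{Lemma:costs}
Under Assumption~\ref{Assumption:main}, let $\nu$ and $m$ be as in Proposition~\ref{Prop:sampling}, and let $\tilde\nu$ be any random element of $\PCal$ on the same probability space. Then
\begin{equation*}
[F(\tilde\nu)-F(m)]_0+[G(\tilde\nu)-G(m)]_{1/2}\leq C\big(n^{-1/2}+\|\WCal(\tilde\nu,\nu)\|_2\big).
\end{equation*}
\end{lemma}
\begin{proof}
The function $F(x,\cdot)-F(x',\cdot)$ has Lipschitz constant $\Lambda'=2L$. Since $\nabla G$ is Lipschitz in $m$, the function $G(x,\cdot)-G(x',\cdot)$ has Lipschitz constant $\Lambda'=L\min\{2,|x-x'|\}$. Use these constants to pass from $\tilde\nu$ to $\nu$. Then use Eq.~\eqref{eq:increment} with $\Lambda=L$ to pass from $\nu$ to $m$.
\end{proof}

\section{Postponed Proofs in Subsection~\ref{subsec:nash}}
By Assumption~\ref{Assumption:main}(i), $h$ is $L$-Lipschitz in each of $x$ and $p$, $\ha$ is $\lambda^{-1}$-Lipschitz in $p$, and
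\begin{equation}\label{eq:convex}
\ell(x,a)+a\cdot p-h(x,p)\geq\tfrac\lambda2|a-\ha(x,p)|^2\qquad\text{for all }a\in A.
\end{equation}
Let $P_\tau$ be the semigroup generated by $\frac12\Delta$. We use three standard facts.
\begin{enumerate}
\item[(F1)] \emph{Semilinear equations} \citep[Chapter~IV]{LSU68}, \citep[Section~2.10]{Kry80}. Let $g$ be Lipschitz on a torus $\TT^k$. Let $H(s,z,p)$ be Borel and uniformly Lipschitz in $p$, with $H(\cdot,\cdot,0)$ bounded. Then $\partial_sv+\frac12\Delta v+H(s,z,\nabla v)=0$, $v(T)=g$, has a unique continuous solution on $[t,T]\times\TT^k$ that has bounded gradient and lies in $W^{1,2}_q([t,T']\times\TT^k)$ for all $q<\infty$ and $T'<T$. Its gradient is continuous for $s<T$, and
\begin{equation*}
v(r)=P_{T-r}g+\int_r^TP_{s-r}H(s,\cdot,\nabla v(s))\,ds.
\end{equation*}
It\^o's formula holds for $v(s,Z_s)$ whenever $Z$ is a Brownian motion with bounded progressive drift.
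\item[(F2)] \emph{Singular Gronwall inequality} \citep[Lemma~7.1.1]{Hen81}. Let $\vartheta\in\{0,\frac14\}$. If a bounded measurable $\chi\geq0$ satisfies $\chi(r)\leq\eta(T-r)^{-\vartheta}+C\int_r^T(s-r)^{-1/2}\chi(s)ds$ on $[t,T)$, then $\chi(r)\leq C'\eta(T-r)^{-\vartheta}$, where $C'$ depends only on $C$ and $T$.
\item[(F3)] \emph{Martingale representation} \citep[Chapter~III]{JS03}. Under $\PP^\alpha$, every square-integrable $(\FCal_t)$-martingale is its initial value plus a stochastic integral against $(W^1,\ldots,W^N)$.
\end{enumerate}
Finally, $\nabla P_\tau f(x)=\tau^{-1/2}\int(f(x+\sqrt\tau z)-f(x))\,z\,\mathcal{N}(dz)$, where $\mathcal N$ is the standard Gaussian measure. For bounded random $f$, Minkowski's inequality therefore gives
\begin{equation}\label{eq:heat}
\|\nabla P_\tau f(x)\|_2\leq C\tau^{(\gamma-1)/2}[f]_\gamma,\qquad\gamma\in\{0,\tfrac12\}.
\end{equation}

\subsection{Technical Lemmas}
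Assumption~\ref{Assumption:main} is in force throughout this section. Our first lemma says that the equilibrium map is stable. It plays the role of the nonexpansiveness of the proximal step in~\citet{YLMJ21}. The argument is due to~\citet{LL07} and~\citet{CDLL19}, and we repeat it under our hypotheses.
\begin{lemma}\label{Lemma:wellposed}
There is a unique mean field equilibrium $(u,(m_s))$ from each $(t,m)$, and $u(s,\cdot)=U(s,\cdot,m_s)$. The functions $U$ and $\nabla U$ are Borel and $C$-Lipschitz in $(x,m)$, and $|\nabla U|\leq C$. Let $K_{t,s}$ be the transition kernel of the diffusion whose drift is the feedback of this equilibrium. If $(\tilde m_s)$ is the equilibrium flow from $(t,\tilde m)$, then
\begin{equation}\label{eq:stable}
\sup_{s\in[t,T]}\WCal(\tilde m_s,\tilde mK_{t,s})^2\leq C\langle U(t,\cdot,\tilde m)-U(t,\cdot,m),\tilde m-m\rangle.
\end{equation}
\end{lemma}
\begin{proof}
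Let $u,\tilde u$ solve Eq.~\eqref{eq:HJB} for two continuous flows, and let $S=\sup_s\WCal(m_s,\tilde m_s)$. By (F1), Eq.~\eqref{eq:heat} and $\|\nabla P_\tau g\|_\infty\leq\|\nabla g\|_\infty$, the function $\chi(r)=\|\nabla(u-\tilde u)(r)\|_\infty$ satisfies
\begin{equation*}
\chi(r)\leq LS+C\int_r^T(s-r)^{-1/2}(S+\chi(s))ds.
\end{equation*}
Using (F2), and then the integral formula in (F1) once more, we get
\begin{equation}\label{eq:HJB-stable}
\|u-\tilde u\|_\infty+\|\nabla u-\nabla\tilde u\|_\infty\leq CS.
\end{equation}
The same argument applies to $u$ and its translate by a vector $z$, with $|z|$ in place of $S$. Thus $u$, $\nabla u$ and the feedback $a$ are $C$-Lipschitz in $x$.

Consider the map that sends a flow to the flow of laws of the diffusion with drift $a$ started from $m$. It is continuous by Eq.~\eqref{eq:HJB-stable} and Gronwall's inequality. Its values lie in the compact convex set of flows with $\WCal(m_s,m_r)\leq C|s-r|^{1/2}$. Schauder's theorem gives an equilibrium.

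Now take equilibria from $(t,m)$ and $(t,\tilde m)$, with feedbacks $a$ and $\tilde a$. It\^o's formula for $\tilde u-u$ along the diffusion with drift $\tilde a$, together with Eq.~\eqref{eq:convex}, gives
\begin{equation*}
\langle(\tilde u-u)(t),\tilde m\rangle\geq\langle G(\tilde m_T)-G(m_T),\tilde m_T\rangle+\int_t^T\big\langle F(\tilde m_s)-F(m_s)+\tfrac\lambda2|a-\tilde a|^2(s),\tilde m_s\big\rangle ds.
\end{equation*}
Add the same inequality with the two equilibria interchanged. By monotonicity,
\begin{equation*}
\ECal:=\langle(\tilde u-u)(t),\tilde m-m\rangle\geq\frac\lambda2\int_t^T\big\langle|a-\tilde a|^2(s),m_s+\tilde m_s\big\rangle ds.
\end{equation*}
Drive the diffusions by the same Brownian motion. Since $a$ is Lipschitz, Gronwall's inequality yields
\begin{equation*}
\WCal(\tilde m_s,\tilde mK_{t,s})\leq C\int_t^T\langle|a-\tilde a|(r),\tilde m_r\rangle dr\leq C\sqrt\ECal,\qquad\WCal(\tilde mK_{t,s},m_s)\leq C\WCal(m,\tilde m).
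\end{equation*}
The first bound is Eq.~\eqref{eq:stable}. Kantorovich duality and Eq.~\eqref{eq:HJB-stable} give $\ECal\leq CS\,\WCal(m,\tilde m)$. Hence $S\leq C\WCal(m,\tilde m)+C\sqrt{S\,\WCal(m,\tilde m)}$, and so $S\leq C\WCal(m,\tilde m)$. With Eq.~\eqref{eq:HJB-stable}, this proves uniqueness and Lipschitz continuity in $m$.

The restriction of an equilibrium to $[s,T]$ is an equilibrium from $(s,m_s)$, so $u(s,\cdot)=U(s,\cdot,m_s)$. This identity and the Lipschitz bounds show that $U$ and $\nabla U$ are right-continuous in time, and hence Borel.
\end{proof}

The second lemma converts bounds on increments of the costs into a bound on the gradient of a value function.
\begin{lemma}\label{Lemma:smoothing}
Let $v$ be a jointly measurable random function on $[t,T)\times\TT^d$ that is $C^1$ in $x$, with $\nabla v$ bounded. Suppose that, for some $\sigma$-fields $\GCal_r$ and all $(r,x)$,
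\begin{equation*}
v(r,x)=\EE\left[P_{T-r}g(x)+\int_r^TP_{s-r}(f_s+q_s)(x)\,ds\;\Big|\;\GCal_r\right],
\end{equation*}
where $g,f,q$ are bounded measurable random functions with $[g]_{1/2}\leq\eta$, $[f_s]_0\leq\eta$ and $|q_s(x)|\leq L|\nabla v(s,x)|$. Then $\|\nabla v(t,x)\|_2\leq C\eta(T-t)^{-1/4}$ for all $x$.
\end{lemma}
\begin{proof}
Let $\chi(r)=\sup_x\|\nabla v(r,x)\|_2$, so that $[q_s]_0\leq2L\chi(s)$. By dominated convergence we may differentiate under the conditional expectation, which is a contraction in $L^2$. Eq.~\eqref{eq:heat} gives
\begin{equation*}
\chi(r)\leq C\eta(T-r)^{-1/4}+C\int_r^T(s-r)^{-1/2}\big(\eta+\chi(s)\big)ds.
\end{equation*}
The contribution of $\eta$ to the integral is at most $C\eta(T-r)^{-1/4}$, and (F2) completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{Prop:master}}
Write $\nu=\frac1n\sum_k\delta_{\xi^k}$. Let $(u,(m_s))$ be the equilibrium from $(t,m)$, with kernels $K_{t,s}$, and let $(\tilde u,(\tilde m_s))$ be the random equilibrium from $(t,\nu)$. We combine Eq.~\eqref{eq:stable}, the identity $\EE\nu=m$, and Eq.~\eqref{eq:pair} for $\Phi=U(t,\cdot,\cdot)$. This gives, for every $s$,
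\begin{equation*}
\EE\,\WCal(\tilde m_s,\nu K_{t,s})^2\leq C\,\EE\langle U(t,\cdot,\nu),\nu-m\rangle\leq\frac Cn.
\end{equation*}
The kernel is deterministic. So $\nu K_{t,s}=\frac1n\sum_kK_{t,s}(\xi^k,\cdot)$ is an average of independent random measures, and its mean is $m_s$. By Lemma~\ref{Lemma:costs}, the functions $f_s=F(\tilde m_s)-F(m_s)$ and $g=G(\tilde m_T)-G(m_T)$ satisfy $[f_s]_0+[g]_{1/2}\leq Cn^{-1/2}$.

By (F1), Lemma~\ref{Lemma:smoothing} applies to $v=\tilde u-u$, with $q_s=h(\cdot,\nabla\tilde u(s))-h(\cdot,\nabla u(s))$ and with every $\GCal_r$ equal to the full $\sigma$-field. Since $v(t,\cdot)=U(t,\cdot,\nu)-U(t,\cdot,m)$, the claim follows. \qed

\subsection{Proof of Theorem~\ref{Theorem:main}}
Define the master field feedback $b(t,x,m)=\ha(x,\nabla U(t,x,m))$. It is bounded and $C$-Lipschitz in $(x,m)$. We need three more lemmas. The first combines Proposition~\ref{Prop:master} with the synchronous coupling of~\citet{Szn91}.
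\begin{lemma}\label{Lemma:particles}
Let $\xi^1,\ldots,\xi^n$ be random points with average law $m$, and let $W^1,\ldots,W^n$ be Brownian motions, all independent. Let $(u,(m_s))$ be the equilibrium from $(t,m)$, with feedback $a$. For bounded processes $\rho^k$, suppose that $X^k_t=\bar X^k_t=\xi^k$ and
\begin{equation*}
dX^k_s=\big(b(s,X^k_s,\hm(\X_s))+\rho^k_s\big)ds+dW^k_s,\qquad d\bar X^k_s=a(s,\bar X^k_s)ds+dW^k_s.
\end{equation*}
Then $\Theta(s)=\max_k\big\|\sup_{r\in[t,s]}|X^k_r-\bar X^k_r|\big\|_2$ satisfies
\begin{align}
\big\|\nabla U(s,X^k_s,\hm(\X_s))-\nabla u(s,\bar X^k_s)\big\|_2&\leq C\big(\Theta(s)+\omega_n(s)\big),\label{eq:particles-grad}\\
\Theta(T)&\leq C\Big(n^{-1/2}+\max_k\int_t^T\|\rho^k_s\|_2\,ds\Big).\label{eq:particles-path}
\end{align}
\end{lemma}
\begin{proof}
The points $\bar X^1_s,\ldots,\bar X^n_s$ are independent, with average law $mK_{t,s}=m_s$. Let $\nu$ be obtained from $\hm(\bar\X_s)$ by replacing $\bar X^k_s$ with an independent copy. By Lemma~\ref{Lemma:wellposed},
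\begin{equation*}
\big\|\nabla U(s,X^k_s,\hm(\X_s))-\nabla U(s,\bar X^k_s,\nu)\big\|_2\leq C\big(\Theta(s)+1/n\big).
\end{equation*}
The measure $\nu$ is independent of $\bar X^k_s$. Conditioning on $\bar X^k_s$ and applying Proposition~\ref{Prop:master} gives $\|\nabla U(s,\bar X^k_s,\nu)-\nabla U(s,\bar X^k_s,m_s)\|_2\leq C\omega_n(s)$. Since $U(s,\cdot,m_s)=u(s,\cdot)$ and $1/n\leq C\omega_n(s)$, we obtain Eq.~\eqref{eq:particles-grad}. As $\ha$ is Lipschitz, subtracting the two equations gives
\begin{equation*}
\Theta(s)\leq C\int_t^s\big(\Theta(r)+\omega_n(r)\big)dr+\max_k\int_t^T\|\rho^k_r\|_2\,dr.
\end{equation*}
Gronwall's inequality proves Eq.~\eqref{eq:particles-path}.
\end{proof}

We now introduce the comparison function. Let $n=N-1$. For $x\in\TT^d$ and $\y\in(\TT^d)^n$, let $w(t,x,\y)$ be the solution, given by (F1), of
\begin{equation}\label{eq:w}
\partial_tw+\tfrac12\Delta_{x,\y}w+h(x,\nabla_xw)+\sum_{j=1}^nb(t,y^j,\hm(\y))\cdot\nabla_{y^j}w+F(x,\hm(\y))=0,
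\end{equation}
with $w(T,x,\y)=G(x,\hm(\y))$.
\begin{lemma}\label{Lemma:w}
For all $t<T$, $x$, $\y$ and $j$,
\begin{equation*}
|\nabla_{y^j}w(t,x,\y)|\leq\frac CN,\qquad|\nabla_xw(t,x,\y)-\nabla U(t,x,\hm(\y))|\leq C\omega_N(t).
\end{equation*}
\end{lemma}
\begin{proof}
Consider the Lipschitz system
\begin{equation}\label{eq:Y}
dY^j_s=b(s,Y^j_s,\hm(\Y_s))ds+dW^j_s,\qquad\Y_t=\y.
\end{equation}
For the first bound, use Girsanov's theorem to construct $\Y$ together with a process $X$ such that $X_t=x$ and $dX_s=\beta_sds+dW^0_s$, where $\beta_s=\ha(X_s,\nabla_xw(s,X_s,\Y_s))$ and $W^0$ is a further independent Brownian motion. Let $\tilde\Y$ solve Eq.~\eqref{eq:Y} from $\tilde\y$ with the same $W^1,\ldots,W^n$. It\^o's formula and the definition of $h$ give
\begin{equation*}
w(t,x,\tilde\y)\leq\EE\left[\int_t^T\big(\ell(X_s,\beta_s)+F(X_s,\hm(\tilde\Y_s))\big)ds+G(X_T,\hm(\tilde\Y_T))\right],
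\end{equation*}
with equality when $\tilde\y=\y$. By Gronwall's inequality, $\sum_j|Y^j_s-\tilde Y^j_s|\leq C\sum_j|y^j-\tilde y^j|$. Hence $w(t,x,\tilde\y)-w(t,x,\y)\leq\frac Cn\sum_j|y^j-\tilde y^j|$ for all $\y$ and $\tilde\y$, which proves the first bound.

For the second bound, let $(u,(m_s))$ be the equilibrium from $(t,\hm(\y))$. Apply Lemma~\ref{Lemma:particles} with $\xi^j=y^j$ and $\rho=0$. It provides independent processes $\bar Y^j$ with $\EE\hm(\bar\Y_s)=m_s$ and $\|\WCal(\hm(\Y_s),\hm(\bar\Y_s))\|_2\leq Cn^{-1/2}$. By Lemma~\ref{Lemma:costs}, the functions
\begin{equation*}
f_s=F(\hm(\Y_s))-F(m_s),\qquad g=G(\hm(\Y_T))-G(m_T)
\end{equation*}
satisfy $[f_s]_0+[g]_{1/2}\leq Cn^{-1/2}$. Set
\begin{equation*}
v(s,x)=w(s,x,\Y_s)-u(s,x),\qquad q_s(x)=h(x,\nabla_xw(s,x,\Y_s))-h(x,\nabla u(s,x)).
\end{equation*}
Let $B$ be a Brownian motion independent of $\Y$. By Eqs.~\eqref{eq:HJB} and~\eqref{eq:w}, the process $s\mapsto v(s,x+B_s-B_r)$ on $[r,T]$ has drift $-(f_s+q_s)(x+B_s-B_r)$. Integrate over $[r,T]$ and condition on $\GCal_r=\sigma(\Y_s:s\leq r)$. Since $B$ is independent of $\Y$, this gives the identity required in Lemma~\ref{Lemma:smoothing}. That lemma proves the claim, because $v(t,\cdot)=w(t,\cdot,\y)-U(t,\cdot,\hm(\y))$ is deterministic.
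\end{proof}

The last lemma is the usual martingale characterization of equilibria~\citep{HLP97,PT21}. It does not use monotonicity. For a profile $\alpha$, let $V^i_t$ be the conditional expectation under $\PP^\alpha$, given $\FCal_t$, of the cost that player $i$ pays on $[t,T]$. This process is bounded. By (F3), there are square-integrable processes $Z^{ij}$ with
\begin{equation}\label{eq:V}
dV^i_t=-\big(\ell(X^i_t,\alpha^i_t)+F(X^i_t,\hm(\X^{-i}_t))\big)dt+\sum_jZ^{ij}_t\cdot dW^j_t,\qquad V^i_T=G(X^i_T,\hm(\X^{-i}_T)).
\end{equation}
\begin{lemma}\label{Lemma:nash}
If $\alpha$ is a Nash equilibrium, then $\alpha^i_t=\ha(X^i_t,Z^{ii}_t)$ almost everywhere.
\end{lemma}
\begin{proof}
Let $\beta_t=\ha(X^i_t,Z^{ii}_t)$ and $\QQ=\PP^{(\beta,\alpha^{-i})}$. Under $\QQ$, the processes $W^i-\int(\beta-\alpha^i)dt$ and $W^j$, $j\neq i$, are Brownian motions. The integrals of $Z^{ij}$ against them are martingales, because $d\QQ/d\PP^\alpha$ is square-integrable. The two measures agree on $\FCal_0$, so Eq.~\eqref{eq:V} gives
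\begin{equation*}
J^i(\alpha)-J^i(\beta,\alpha^{-i})=\EE^{\QQ}\int_0^T\big(\ell(X^i_t,\alpha^i_t)+\alpha^i_t\cdot Z^{ii}_t-h(X^i_t,Z^{ii}_t)\big)dt.
\end{equation*}
The left side is nonpositive. By Eq.~\eqref{eq:convex} and the equivalence of the measures, $\alpha^i=\beta$ almost everywhere.
\end{proof}

\paragraph{Energy estimate.} Suppose that a bounded process satisfies $d\Gamma_t=-R_tdt+\sum_j\zeta^j_t\cdot dW^j_t$ and $\Gamma_T=0$, with $R$ and $\zeta^j$ square-integrable. For $\gamma>0$, It\^o's formula for $e^{\gamma t}\Gamma_t^2$ and the bound $2\Gamma R-\gamma\Gamma^2\leq R^2/\gamma$ give
\begin{equation}\label{eq:energy}
\EE\int_0^Te^{\gamma t}\sum_j|\zeta^j_t|^2dt\leq\frac1\gamma\,\EE\int_0^Te^{\gamma t}R_t^2\,dt.
\end{equation}
We apply this to $\Gamma^i_t=V^i_t-w(t,X^i_t,\X^{-i}_t)$. Let $\bar Z^{ij}_t$ be the gradient of $w(t,x^i,\x^{-i})$ in $x^j$, evaluated at $\X_t$. By Eqs.~\eqref{eq:w} and~\eqref{eq:V}, the coefficients of $\Gamma^i$ are $\zeta^{ij}=Z^{ij}-\bar Z^{ij}$ and, omitting the time index,
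\begin{equation*}
R^i=\big(\ell(X^i,\alpha^i)+\alpha^i\cdot\bar Z^{ii}-h(X^i,\bar Z^{ii})\big)+\sum_{j\neq i}\big(\alpha^j-b(t,X^j,\hm(\X^{-i}))\big)\cdot\bar Z^{ij}.
\end{equation*}
By Lemma~\ref{Lemma:nash}, the first bracket equals $h(X^i,Z^{ii})-h(X^i,\bar Z^{ii})-\alpha^i\cdot\zeta^{ii}$. Its absolute value is at most $2L|\zeta^{ii}|$. Next, $\WCal(\hm(\X^{-j}),\hm(\X))\leq D/N$ for all $j$, so Lemma~\ref{Lemma:w} gives
\begin{equation}\label{eq:Z}
|Z^{jj}_t-\nabla U(t,X^j_t,\hm(\X_t))|\leq|\zeta^{jj}_t|+C\omega_N(t).
\end{equation}
By Lemma~\ref{Lemma:nash}, the process $\rho^j_t=\alpha^j_t-b(t,X^j_t,\hm(\X_t))$ therefore satisfies
\begin{equation}\label{eq:rho}
|\rho^j_t|\leq C\big(|\zeta^{jj}_t|+\omega_N(t)\big).
\end{equation}
The same bound holds with $\hm(\X^{-i}_t)$ in place of $\hm(\X_t)$. Since $|\bar Z^{ij}|\leq C/N$ for $j\neq i$, we conclude that
\begin{equation*}
|R^i_t|^2\leq C\Big(|\zeta^{ii}_t|^2+\frac1N\sum_j|\zeta^{jj}_t|^2+\omega_N(t)^2\Big).
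\end{equation*}
Let $M=\max_i\EE\int_0^Te^{\gamma t}|\zeta^{ii}_t|^2dt$, which is finite. Eq.~\eqref{eq:energy} gives $M\leq\frac{C_0}\gamma(M+e^{\gamma T}/N)$, where $C_0$ depends on neither $\gamma$ nor $N$. Choosing $\gamma=2C_0$, we obtain
\begin{equation}\label{eq:zeta}
\max_i\EE\int_0^T|\zeta^{ii}_t|^2dt\leq\frac CN.
\end{equation}

\paragraph{Trajectories and actions.} Apply Lemma~\ref{Lemma:particles} to the $N$ players. Eqs.~\eqref{eq:particles-path}, \eqref{eq:rho} and~\eqref{eq:zeta} give $\Theta(T)^2\leq C/N$. Then Eqs.~\eqref{eq:particles-grad}, \eqref{eq:Z} and~\eqref{eq:zeta} give
\begin{equation}\label{eq:Zu}
\EE\int_0^T|Z^{ii}_t-\nabla u(t,\bar X^i_t)|^2dt\leq\frac CN.
\end{equation}
Since $\alpha^i=\ha(X^i,Z^{ii})$ and $\ha$ is Lipschitz, Eq.~\eqref{eq:main-path} follows. By Girsanov's theorem and the Lipschitz continuity of $a$,
\begin{equation*}
\KL(\PP^\alpha\,\|\,\PP^{\ba})=\frac12\sum_{i=1}^N\EE\int_0^T|\alpha^i_t-a(t,X^i_t)|^2dt\leq C.
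\end{equation*}

\paragraph{Costs.} The identity $\ell(x,\ha(x,p))=h(x,p)-\ha(x,p)\cdot p$ shows that
\begin{equation*}
|\ell(x,\ha(x,p))-\ell(x',\ha(x',p'))|\leq C(1+|p'|)(|x-x'|+|p-p'|).
\end{equation*}
We use this with $p'=\nabla u(t,\bar X^i_t)$, which is bounded. Let $\nu_t$ be $\hm(\bar\X_t)$ with $\bar X^i$ replaced by an independent copy. Eqs.~\eqref{eq:main-path} and~\eqref{eq:Zu} yield
\begin{equation*}
J^i(\alpha)=\EE\left[\int_0^T\big(\ell(\bar X^i_t,a(t,\bar X^i_t))+F(\bar X^i_t,\nu_t)\big)dt+G(\bar X^i_T,\nu_T)\right]+O(N^{-1/2}).
\end{equation*}
With $m_t$ in place of $\nu_t$, the expectation equals $\langle u(0,\cdot),\mu_i\rangle$ by It\^o's formula. Averaging the increment bound of Lemma~\ref{Lemma:costs} over $x'\sim\Leb$ shows that, uniformly in $x$,
\begin{equation}\label{eq:centered}
\EE\big[F(x,\nu_t)-F(x,m_t)\big]=\EE\big[\overline F(\nu_t)-\overline F(m_t)\big]+O(N^{-1/2}),
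\end{equation}
and likewise for $G$. The measure $\nu_t$ is independent of $\bar X^i_t$ and has the law of $\hm(\bar\X_t)$. This proves Eq.~\eqref{eq:main-value}. \qed

\section{Postponed Proofs in Subsection~\ref{subsec:approx}}
\subsection{Proof of Theorem~\ref{Theorem:approx}}
Fix a player $i$ and a strategy $\beta$. Let $\PP=\PP^{\ba}$ and $\QQ=\PP^{(\beta,\ba^{-i})}$, so that
\begin{equation*}
\KL(\QQ\,\|\,\PP)=\frac12\EE^{\QQ}\int_0^T|\beta_t-a(t,X^i_t)|^2dt.
\end{equation*}
Define
\begin{equation*}
\Psi_1=\int_0^T\big(F(X^i_t,\hm(\X^{-i}_t))-F(X^i_t,m_t)\big)dt+G(X^i_T,\hm(\X^{-i}_T))-G(X^i_T,m_T).
\end{equation*}
Let $\Psi_0$ be the same expression with $\overline F,\overline G$ in place of $F,G$, and let $\Psi=\Psi_1-\Psi_0$. It\^o's formula for $u(t,X^i_t)$ and Eq.~\eqref{eq:convex} give
\begin{equation*}
J^i(\beta,\ba^{-i})\geq\langle u(0,\cdot),\mu_i\rangle+\lambda\,\KL(\QQ\,\|\,\PP)+\EE^{\QQ}\Psi_1,\qquad J^i(\ba)=\langle u(0,\cdot),\mu_i\rangle+\EE^{\PP}\Psi_1.
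\end{equation*}
The variable $\Psi_0$ depends only on $\X^{-i}$. This process solves the same Lipschitz equation under both measures, so $\EE^{\QQ}\Psi_0=\EE^{\PP}\Psi_0$. The entropy inequality $\EE^{\QQ}f\leq\KL(\QQ\,\|\,\PP)+\log\EE^{\PP}e^f$ then gives
\begin{equation}\label{eq:DV}
J^i(\ba)-J^i(\beta,\ba^{-i})\leq\EE^{\PP}\Psi-\EE^{\QQ}\Psi-\lambda\,\KL(\QQ\,\|\,\PP)\leq\lambda\log\EE^{\PP}e^{-(\Psi-\EE^{\PP}\Psi)/\lambda}.
\end{equation}

Under $\PP$ the paths are independent, and changing the path of one player $j\neq i$ changes $\Psi$ by at most $C/N$. Let $\Psi_2=\EE^{\PP}[\Psi\mid X^i]$. The bounded differences inequality~\citep{BLM13} gives
\begin{equation*}
\EE^{\PP}\big[e^{-(\Psi-\Psi_2)/\lambda}\mid X^i\big]\leq e^{C/N}.
\end{equation*}
Adding an independent copy of $X^i_t$ to $\X^{-i}_t$ moves its empirical measure by at most $D/N$ and produces a measure with the law of $\nu_t$ in Eq.~\eqref{eq:centered}. That equation, which uses only Lemma~\ref{Lemma:costs}, shows that $|\Psi_2|\leq CN^{-1/2}$. By Hoeffding's lemma, $\EE^{\PP}e^{-(\Psi_2-\EE^{\PP}\Psi)/\lambda}\leq e^{C/N}$. The right side of Eq.~\eqref{eq:DV} is therefore at most $C/N$. \qed

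\section{Postponed Proofs in Section~\ref{sec:examples}}
\subsection{Proof of Proposition~\ref{Prop:examples}}
The Lipschitz conditions are immediate. The cost in (a) is monotone because $\langle G(m)-G(m'),m-m'\rangle=\theta\langle\varphi,m-m'\rangle^2$. The cost in (c) is monotone because it does not depend on $x$. For a small $c_0=c_0(d)$, any $N$ balls of radius $c_0N^{-1/d}$ cover at most half of the torus. Hence
\begin{equation}\label{eq:cover}
\WCal(m,\Leb)\geq\tfrac12c_0N^{-1/d}\qquad\text{whenever $m$ is supported on at most $N$ points.}
\end{equation}

\paragraph{Part (c).} If the other players use the zero strategy, player $i$ cannot affect its terminal cost. The zero strategy is then its best response. Both lower bounds follow from Eq.~\eqref{eq:cover}.

\paragraph{Setup for parts (a) and (b).} Write $G(x,m)=\theta\varphi(x)\psi(m)$, and take $\theta$ so small that $2\pi\theta\|\psi\|_\infty\leq1$. Let $\bar V^i(t,\x)$ be the cost of player $i$ under the zero profile started from $(t,\x)$. It solves the backward heat equation, and
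\begin{equation*}
p^i(t,\x):=\nabla_{x^i}\bar V^i(t,\x)=\theta e^{-2\pi^2(T-t)}\nabla\varphi(x^i)\,\EE\,\psi\big(\hm(\x^{-i}+\mathbf{W}^{-i}_{T-t})\big).
\end{equation*}
Thus $|p^i|\leq1$, $|\nabla_{x^j}\bar V^i|\leq C/N$ for $j\neq i$, and
\begin{equation}\label{eq:p}
|p^i(t,\x)-p^i(t,\tilde\x)|\leq C\Big(|x^i-\tilde x^i|+\frac1N\sum_j|x^j-\tilde x^j|\Big).
\end{equation}
The points $\bar X^j_t=\xi^j+W^j_t$ are independent and uniform. Let $\sigma_N=\EE\int_0^T|p^i(t,\bar\X_t)|^2dt$. In case (a), the last factor of $p^i$ is $e^{-2\pi^2(T-t)}\langle\varphi,\hm(\x^{-i})\rangle$, and $\EE\langle\varphi,\hm(\bar\X^{-i}_t)\rangle^2=\frac1{2(N-1)}$. So $\sigma_N\geq c/N$. In case (b), Eq.~\eqref{eq:cover} gives $\sigma_N\geq cN^{-2/d}$. For any profile $\alpha$ we have $|X^j_t-\bar X^j_t|\leq\int_0^T|\alpha^j_s|ds$, and Eq.~\eqref{eq:p} implies
\begin{equation}\label{eq:sigma}
\sigma_N\leq2\,\EE^\alpha\int_0^T|p^i(t,\X_t)|^2dt+Ce(\alpha).
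\end{equation}

\paragraph{Lower bound for Nash equilibria.} Let $\alpha$ be a Nash equilibrium. We apply Eq.~\eqref{eq:energy} with $\gamma=1$ to $\Gamma_t=V^i_t-\bar V^i(t,\X_t)$. Here
\begin{equation*}
R=\tfrac12|\alpha^i|^2+\sum_j\alpha^j\cdot\nabla_{x^j}\bar V^i,\qquad|R|\leq C\Big(|\alpha^i|+\frac1N\sum_j|\alpha^j|\Big),
\end{equation*}
and so $\EE^\alpha\int_0^T|Z^{ii}_t-p^i(t,\X_t)|^2dt\leq Ce(\alpha)$. By Lemma~\ref{Lemma:nash}, $-\alpha^i$ is the projection of $Z^{ii}$ onto the unit ball. This projection is nonexpansive and fixes $p^i$, so $|p^i|\leq|\alpha^i|+|Z^{ii}-p^i|$. Eq.~\eqref{eq:sigma} now gives $\sigma_N\leq Ce(\alpha)$.

\paragraph{Lower bound for $\epsilon_N$.} Let $\alpha$ be the profile in which player $i$ uses $-p^i(t,\X_t)$ and the others use zero. Then $e(\alpha)=\EE^\alpha\int_0^T|p^i(t,\X_t)|^2dt$, and It\^o's formula for $\bar V^i$ gives $J^i(0)-J^i(\alpha)=e(\alpha)/2$. By Eq.~\eqref{eq:sigma}, $\sigma_N\leq Ce(\alpha)\leq2C\epsilon_N$.

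\paragraph{Uniqueness in part (b).} Let $(u,(m_t))$ be any mean field equilibrium from $(0,\Leb)$. Since $|h(x,p)|\leq|p|$, facts (F1) and (F2) with Eq.~\eqref{eq:heat} give $\|\nabla u\|_\infty\leq C_1\theta\,\WCal(m_T,\Leb)$, where $C_1$ depends only on $d$ and $T$. Coupling with a Brownian motion started from $\Leb$ gives $\WCal(m_T,\Leb)\leq T\|\nabla u\|_\infty$. If $C_1T\theta<1$, then $m_T=\Leb$. It follows that $u=0$ and $m_t=\Leb$ for all $t$. \qed

\end{document}
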